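\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\{0,1\}^*}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}[1]{{}^{\omega}#1}

\begin{document}

\title{Reading Optimal Prefix-Free Machines Backward:
Ambiguity versus Redundancy under Unlimited Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concatenation of programs for a prefix-free machine can be decoded from
left to right without delay. We show that, if the machine is optimal, its
messages cannot be decoded from right to left with any delay, even into
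lists of bounded size. For every optimal prefix-free machine and every large
$n$, some left-infinite sequence has $(\log n)^{1-o(1)}$ factorizations into
codewords of length at most $n$, no two of which end in the same symbol.
The exponent $1$ is best possible. More generally, suppose that a prefix-free
machine describes every string $s$ of length at most $n$ by at most
$H(s)+\rho$ bits, where $\rho\ge0$, and that every left-infinite sequence
admits at most $A$ last symbols in the above sense. We prove that
$A\cdot4^{\rho}\ge(\log n)^{1-o(1)}$. Machines with
$\rho=\gamma\log\log n+O(1)$ attain this bound, up to a power of
$\log\log n$, for every rational $\gamma\in[0,1/2]$.
\end{abstract}

\section{Introduction}

Algorithmic information theory (AIT) measures the information in a finite
binary string $s$ by its \textit{program-size complexity} $H(s)$, the least
length of a program for $s$ on an optimal prefix-free machine.
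Chaitin~\cite{C75} explained the prefix-free condition in terms of
communication: programs are codewords, outputs are symbols, and a receiver
can cut a stream of programs into its pieces. Tadaki~\cite{T10} proposed to
study optimal machines as codes in this sense. He obtained results on the
number and the distribution of the codewords of a symbol, and on how far
these can be altered without losing optimality.

We study a property of such a code which involves whole messages, namely,
whether they can be read from the other end. For ordinary codes this ability
is cheap. A \textit{fix-free} code, one which is both prefix-free and
suffix-free, is instantaneous in both directions~\cite{GM59}.
Ahlswede, Balkenhol, and Khachatrian~\cite{ABK96} showed that all lengths
with Kraft sum at most $1/2$ are realized by a fix-free code
(see~\cite{S07} for infinite codes and for improvements of the constant).
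In particular, some fix-free code gives every $s$ a codeword of length
$H(s)+1$. That code, however, comes with no decoding algorithm.

We ask for much less than instantaneous backward decoding. The receiver may
read arbitrarily far to the left before it reports the last symbol. It may
use unlimited computing power, and it may answer with a list of candidates.
Let $A_C(n)$ be the list size that it needs for a prefix-free machine $C$
when only codewords of length at most $n$ are sent. Let $\rho_C(n)$ be the
largest number of bits that $C$ loses against $H$ on a string of length at
most $n$. Our results are the following.
\begin{enumerate}
\item For every prefix-free machine $C$ there is $c>0$ such that, for all
large $n$,
\[
  A_C(n)\,4^{\rho_C(n)}\ge\frac{c\log n}{(\log\log n)^8}.
\]
\item Hence $A_V(n)\ge(\log n)^{1-o(1)}$ for every optimal prefix-free
machine $V$. Thus optimality and forward instantaneous decoding together
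force unbounded ambiguity in the opposite direction.
\item For every rational $\gamma\in[0,1/2]$, a machine with
$\rho_C(n)\le\gamma\log\log n+O(1)$ attains the bound (i) up to a power of
$\log\log n$. For $\gamma=0$ this machine is optimal. For these machines it
is enough to list the codewords which are suffixes of the message, so
unlimited delay does not improve the exponents in the trade-off.
\end{enumerate}
After the preliminaries, we prove (i) and (ii) in Section~\ref{lower}, and
(iii) in Section~\ref{upper}.

The closest published results in AIT concern the sets which can be, or can
contain, the domain of an optimal machine. See Calude, Nies, Staiger, and
Stephan~\cite{CNSS08}, and Andreev, Razenshteyn, and Shen~\cite{ARS10}.
They do not treat backward decoding. In the theory of codes, a theorem of
Sch\"utzenberger implies that a finite maximal prefix code with finite
backward delay is already fix-free (see~\cite{BPR10}). It does not apply
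here, since the domain of an optimal machine is infinite and can have an
arbitrarily small Kraft sum. Girod~\cite{G99} makes a stream of prefix
codewords decodable from both ends at little cost, but his scheme needs a
bound on the codeword length and transmits something other than the
concatenation of the codewords.

\section{Preliminaries}

\subsection{Basic Notation}

We write $\#S$ for the size of a set $S$, and $\abs{s}$ for the length of
$s\in\X$. Logarithms are to base $2$, and intervals of lengths or positions
consist of integers. A set of strings is \textit{prefix-free}
(\textit{suffix-free}) if no member is a proper prefix (suffix) of another.
It is \textit{fix-free} if it is both.

A \textit{left-infinite sequence} is a sequence of bits
$\xi=\dotsm b_3b_2b_1$. We write $\xi[\ell]$ for the left-infinite sequence
obtained by deleting the last $\ell$ bits of $\xi$. Let $X$ be a set of
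nonempty strings. An \textit{$X$-factorization} of $\xi$ is a representation
$\xi=\dotsm p_3p_2p_1$ with all $p_i\in X$, and $p_1$ is its \textit{last
factor}. The set of sequences having an $X$-factorization is $\lo{X}$.
For a nonempty string $w$ we put $\lo{w}=\dotsm www$.

\subsection{Algorithmic Information Theory}

A \textit{prefix-free machine} is a partial recursive function
$C\colon\X\to\X$ with prefix-free domain. If $C(p)=s$, we call $p$ a
\textit{codeword} for the \textit{symbol} $s$. We disregard the trivial
machines whose only codeword is the empty string. Let $H_C(s)$ be the least
length of a codeword for $s$, or $\infty$ if there is none. A prefix-free
machine $V$ is \textit{optimal} if $H_V(s)\le H_C(s)+O(1)$ for every
prefix-free machine $C$. We fix an optimal $U$ and put $H=H_U$. Then
$H(s)\le2\abs{s}+O(1)$.

We use two standard facts, both found in~\cite{C75}.

\begin{theorem}\label{standard}\
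\begin{enumerate}
\item If $m\colon\X\to[0,\infty)$ is recursively approximable from below and
$\sum_s m(s)<\infty$, then $H(s)\le-\log m(s)+O(1)$.
\item There is an algorithm which receives lengths $k_1,k_2,\dotsc$ with
$\sum_i2^{-k_i}\le1$ one at a time, and answers each $k_i$ at once by a new
string of length $k_i$, so that its answers form a prefix-free set.
\end{enumerate}
\end{theorem}

\subsection{Backward Decoding}

\begin{definition}
Let $C$ be a prefix-free machine, and let
$X_n=\{p\in\Dom C\mid\abs{p}\le n\}$.
\begin{enumerate}
\item The \textit{redundancy} $\rho_C(n)$ is the least
$\rho\in\N\cup\{\infty\}$ such that $H_C(s)\le H(s)+\rho$ whenever
$\abs{s}\le n$. Here $0\in\N$.
\item The \textit{backward ambiguity} $A_C(n)$ is the least integer $A\ge1$
such that, for every left-infinite $\xi$, the last factors of the
$X_n$-factorizations of $\xi$ are codewords for at most $A$ different symbols.
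\item $B_C(n)$ is the least integer $B\ge1$ such that no string has more than
$B$ suffixes in $X_n$.
\end{enumerate}
\end{definition}

Clearly $A_C(n)\le B_C(n)$. We prove the lower bound for $A_C$ and the upper
bounds for $B_C$. A lower bound for $B_C$ alone would say nothing about
$A_C$, since a candidate for the last codeword can be refuted by the bits to
its left.

Infinite sequences are only a convenient way to express unlimited delay.
If $A_C(n)\ge k\ge2$, then by truncating factorizations we obtain, for every
$d$, a collection of $k$ finite messages over $X_n$ which agree in their last
$d$ bits and have $k$ different last symbols.

\section{The Ambiguity of Backward Decoding}\label{lower}

The aim of this section is Theorem~\ref{main} below. We derive it from a
finite game, following the method surveyed in~\cite{MMSV10}.
Fragmentation of the space of programs was exploited by G\'acs~\cite{G83} for
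monotone complexity. From~\cite{ARS10} we take the ideas of demanding many
descriptions at once and of tracking the fraction of free strings at
different lengths. The additional difficulty here is to produce many
factorizations which all continue to the left forever. We obtain them from a
random sequence with a periodic tail, and we choose the demanded lengths by
stopping times along that sequence.

For integers $e\ge2$ and $f\ge1$, put
\begin{gather*}
  \eps=2^{-e},\qquad k=2^f,\qquad \mu=\frac{\eps^2}{8k},\\
  N=\frac{\eps}{\mu},\qquad M=\frac{3}{\mu},\qquad Q=\frac{4M}{\mu},\\
  J=(2e+1)M,\qquad R=\frac{2J(2Q+1)}{\eps^2},
\end{gather*}
and $n(e,f)=4R^{J+1}$. The numbers $N,M,Q,J,R$ are integers,
$2^{-R}\le\mu$, and
\begin{equation}\label{size}
  \log n(e,f)=O\bigl((e+f)^2\,4^e\,2^f\bigr).
\end{equation}

\begin{definition}[the game $\mathcal G(e,f)$]
Let $n=n(e,f)$. At each of her turns, Alice either stops or makes a
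\textit{demand} $(\ell,m)$, where $1\le\ell\le n$ and $1\le m\le2^\ell$.
The lengths $\ell$ must strictly decrease, and the sum of the \textit{costs}
$m2^{-\ell}$ must not exceed $12\eps$.

Bob's \textit{reply} to $(\ell,m)$ is a set of $m$ nonempty strings of length
at most $\ell$. His replies must be pairwise disjoint, and their union $D$
must be prefix-free. He loses if he cannot reply.

When Alice stops, she wins if and only if there are strings $w,z$ with
$1\le\abs{w}\le n$ and $\abs{z}\le n$ such that $\lo{w}z$ has $k$
$D$-factorizations whose last factors belong to $k$ different replies.
\end{definition}

The game is finite, and its outcome is decidable. Indeed, for $\xi=\lo{w}z$
there are only finitely many different sequences $\xi[\ell]$. Draw an arc
from one of them, $\eta$, to another, $\eta'$, if $\eta=\eta'p$ for some
$p\in D$, allowing loops. Then $\eta\in\lo{D}$ if and only if a cycle can be
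reached from $\eta$.

Before showing that Alice wins, we prove that one dense set of codewords
supplies many places at which an infinite factorization can end. Given a set
$T$ of nonempty strings, call $\ell$ a \textit{cut} of $\xi$ if
$\xi[\ell]\in\lo{T}$. This does not depend on the last $\ell$ bits of $\xi$.
For $1\le j\le J$, let
\[
  I_j=[\,2R^j,\;R^{j+1}\,].
\]
We say that $\xi$ is \textit{rich at level $j$} if $I_j$ contains $Q$ cuts of
$\xi$, any two of which differ by at least $R^j$.

\begin{lemma}\label{rich}
Let $L\ge2R^{J+1}$, and let $T\subset\{0,1\}^L$ satisfy $\#T\ge\eps2^L$.
Then there are $j_0\in[0,J-M]$, $w\in\{0,1\}^L$, and a string $z_0$ with
$\abs{z_0}+R^{j_0+M+1}\le L$ for which the following holds. If $y$ is a
uniformly random string of length $R^{j_0+M+1}$, then with probability at
least $1/2$ the sequence $\lo{w}z_0y$ is rich at all the levels
$j_0+1,\dotsc,j_0+M$.
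\end{lemma}

\begin{IEEEproof}
Put $\Lambda=R^{J+1}$. Choose $w\in\{0,1\}^L$ and $z\in\{0,1\}^{2\Lambda}$
uniformly and independently. For $i\in(\Lambda,2\Lambda]$, let $z_{\le i}$ be
the prefix of $z$ of length $i$, and let $\xi_i=\lo{w}z_{\le i}$.
Call $i$ \textit{marked} if $\xi_i\in\lo{T}$.

We first bound the probability that $i$ is marked. Write $w=vu$ with
$\abs{v}=i$. Then
\[
  \xi_i=\dotsm(uv)(uv)(uz_{\le i}).
\]
Given $u$, the events $uv\in T$ and $uz_{\le i}\in T$ are independent and
have the same probability $\alpha(u)$. Hence
\begin{equation}\label{marked}
  \Pr[\,i\text{ is marked}\,]\ge\mathbb E\,[\alpha(u)^2]
  \ge(\mathbb E\,[\alpha(u)])^2\ge\eps^2.
\end{equation}

For $1\le j\le J+1$, partition $(\Lambda,2\Lambda]$ into consecutive
intervals of size $R^j$, called \textit{$j$-cells}. A cell is
\textit{occupied} if it contains a marked index. For $j\le J$, call a marked
index \textit{$j$-poor} if its $j$-cell is among the $2Q+1$ leftmost occupied
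$j$-cells of its $(j+1)$-cell. At most $(2Q+1)\Lambda/R$ indices are
$j$-poor. By the choice of $R$, at most $\eps^2\Lambda/2$ indices are
$j$-poor for some $j$.

Suppose that $i$ is marked and is not $j$-poor. Then its $(j+1)$-cell has at
least $2Q+1$ occupied $j$-cells to the left of the $j$-cell of $i$. Number
these from right to left, and take a marked index $i'$ from each of the cells
numbered $3,5,\dotsc,2Q+1$. The $Q$ numbers $i-i'$ are cuts of $\xi_i$, lie
in $I_j$, and differ pairwise by at least $R^j$. So $\xi_i$ is rich at level
$j$.

By \eqref{marked}, the expected number of $i$ for which $\xi_i$ is rich at
all $J$ levels is therefore at least $\eps^2\Lambda/2$. Fix an $i$ for which
this event has probability at least $\eps^2/2=2^{-(2e+1)}$.

For $0\le t\le2e$, let $G_t$ be the event that $\xi_i$ is rich at the levels
$tM+1,\dotsc,tM+M$. The product of the $2e+1$ numbers
\[
  \Pr[\,G_t\mid G_{t+1}\cap\dotsb\cap G_{2e}\,]
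\]
is at least $2^{-(2e+1)}$, so one of them is at least $1/2$. For such a $t$,
put $j_0=tM$, and write $z_{\le i}=z_0y$ with $\abs{y}=R^{j_0+M+1}$. This is
possible because $R^{j_0+M+1}\le\Lambda<i$. The events
$G_{t+1},\dotsc,G_{2e}$ depend only on $(w,z_0)$, and $y$ is uniform and
independent of $(w,z_0)$. Thus $\Pr[\,G_t\mid w,z_0\,]\ge1/2$ for some value
of $(w,z_0)$.
\end{IEEEproof}

The next proof rests on a dichotomy. If Bob spreads a reply over many short
prefixes, he spoils these prefixes for the shorter codewords demanded later,
and he cannot do so often. Otherwise many short prefixes are completed to a
codeword by a substantial fraction of their continuations. Alice then waits
until such a prefix occurs immediately after a cut.

\begin{lemma}\label{game}
Alice has a winning strategy in $\mathcal G(e,f)$.
\end{lemma}

\begin{IEEEproof}
A finite game of perfect information is determined. So assume, for a
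contradiction, that Bob has a deterministic winning strategy, and fix it.
It replies to every legal demand. We construct a play in which it loses.
In doing so we may inspect the reply that it would give to a demand without
making that demand.

\textit{Step 1: the first demand.}
Let $n=n(e,f)$. Alice demands $(n,4\eps2^n)$, at cost $4\eps$. For some
$L\in[n/2,n]$, the reply contains at least $\eps2^L$ strings of length $L$.
Otherwise its size would be less than $2^{n/2}+2\eps2^n<4\eps2^n$.
Let $T$ be the set of these strings, and take $j_0,w,z_0$ from
Lemma~\ref{rich}. Let $\xi=\lo{w}z_0y$, with $y$ uniformly random as in that
lemma. The rest of the play depends on $y$, whose bits we reveal from left to
right.

\textit{Step 2: the remaining demands.}
Alice treats the levels $j=j_0+M,\dotsc,j_0+1$ in decreasing order. At level
$j$ she makes at most one demand. It has the form $(\ell,4\mu2^\ell)$ with
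$\ell\in I_j$, and we call it the \textit{demand at $\ell$}. We maintain a set
$X$, initially empty. After a demand at level $j$, we add to $X$ all strings
of the reply which are longer than $R^j$. Let $a(t)$ denote the fraction of
the strings of length $t$ which are prefixes of members of the current $X$.

Consider the beginning of level $j$, and put $r=R^j$. All members of $X$ are
longer than $Rr$. We reveal all bits of $\xi$ except the last $Rr$; none of
those last bits has been revealed earlier. For $\ell\in I_j$, let $Y_\ell$ be
the set of strings longer than $r$ in the reply that Bob would now give to
the demand at $\ell$. Step~3 shows that this demand is legal. Call
$u\in\{0,1\}^r$ \textit{heavy for $\ell$} if it is a prefix of at least
$\eps2^{\ell-r}$ members of $Y_\ell$. Alice follows the first of the
following cases which applies.

(a) If $a(r)-a(Rr)\ge\mu$, she makes no demand at this level.

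(b) If there is $\ell\in I_j$ for which fewer than $\mu2^r$ strings are
heavy, she makes the demand at the least such $\ell$.

(c) Otherwise she scans $\xi$. She sets $\ell=Rr$ and repeats the following
while $\ell\ge2r$. At the start of each repetition, exactly the last $\ell$
bits of $\xi$ are unrevealed.
\begin{itemize}
\item If $\ell$ is not a cut of $\xi$, she reveals one bit and decreases
$\ell$ by $1$.
\item If $\ell$ is a cut, she makes a \textit{trial}: she reveals the next
$r$ bits, which form a string $u$. If $u$ is heavy for $\ell$, the trial is a
\textit{hit}; she makes the demand at $\ell$ and ends the level. If not, the
trial \textit{fails}, and she decreases $\ell$ by $r$.
\end{itemize}
In all cases the last $r$ bits stay unrevealed, as the next level requires.
Alice stops after $N$ hits, or when the levels run out.

\textit{Step 3: cases (a) and (b) are rare.}
Define the \textit{potential} to be $a(Rr)$ at the beginning of level $j$,
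and $a(r)$, for the updated $X$, at its end. The value at the end of one
level is the value at the beginning of the next. The potential lies between
$0$ and $1$. It never decreases, since $X$ grows and $a(r)\ge a(Rr)$. In
case (a) it increases by at least $\mu$, so this case occurs at most $1/\mu$
times.

In case (b), call $u\in\{0,1\}^r$ \textit{old} if it is a prefix of a member
of $X$ before the demand. From the $4\mu2^\ell$ strings of the reply we
discard three kinds.

First, the reply is prefix-free, so at most $2^r\le\mu2^\ell$ of its strings
have length at most $r$.

Second, let $p\in Y_\ell$ begin with an old string. No extension of $p$ to
length $Rr$ is a prefix of a member of $X$, because $p$ would then be a proper
prefix of that member. These sets of extensions are disjoint for different
$p$. Hence the sum of $2^{-\abs{p}}$ over all such $p$ is at most
$a(r)-a(Rr)<\mu$. There are thus fewer than $\mu2^\ell$ such $p$.

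Third, a string of length $r$ has at most $2^{\ell-r}$ extensions in the
prefix-free set $Y_\ell$. So fewer than $\mu2^\ell$ members of $Y_\ell$ begin
with a heavy string.

At least $\mu2^\ell$ strings remain. Their prefixes of length $r$ are not
heavy, so there are at least $(\mu/\eps)2^r$ different ones, and none of them
is old. The potential therefore increases by at least $\mu/\eps=1/N$, and
case (b) occurs at most $N$ times.

These bounds hold for every initial part of the play. Hence, whenever a level
begins, fewer than $2N$ demands of cost $4\mu$ have been made. One more keeps
the total cost at most $4\eps+8N\mu=12\eps$. By induction, all demands
considered in Step~2 are legal.

\textit{Step 4: there are many hits.}
In case (c), at least $\mu2^r$ strings are heavy for every $\ell\in I_j$.
Given the bits revealed before a trial, the heavy strings are fixed and $u$
is uniform. So the trial is a hit with conditional probability at least
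$\mu$. The probability that some level has $Q$ or more failed trials is
therefore at most
\[
  M(1-\mu)^Q\le\frac{M}{\mu Q}=\frac14 .
\]
By Lemma~\ref{rich}, with probability at least $1/4$ no level has that many
failed trials and $\xi$ is rich at all $M$ levels.

In this event every scan ends in a hit. Indeed, if a scan ends without a hit,
then each cut in $I_j$ lies in $(\ell-r,\ell]$ for some failed trial at
$\ell$. Each such interval contains at most one of the $Q$ cuts which witness
richness, so there would be $Q$ failed trials. Since $M\ge1/\mu+2N$, Step~3
now shows that Alice obtains $N$ hits. Thus the expected number of hits is at
least $N/4$.

\textit{Step 5: many hits are completed to codewords.}
Consider a hit at $\ell$, with heavy string $u$ of length $r$. The suffix of
$\xi$ of length $\ell$ begins with at most one $p\in Y_\ell$. If such a $p$
exists, say that the hit has \textit{offset} $q=\ell-\abs{p}$ and
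\textit{score} $2^{-q}$. Otherwise its score is $0$. At the moment of the hit,
$Y_\ell$ is fixed and the last $\ell-r$ bits of $\xi$ are uniform. The
conditional expectation of the score is therefore
\[
  \sum_{p}2^{-(\abs{p}-r)}\,2^{-(\ell-\abs{p})}
  =\sum_p2^{r-\ell}\ge\eps,
\]
where $p$ ranges over the members of $Y_\ell$ which begin with $u$.
Summing over the levels, the expected total score is at least
$\eps N/4=2k$.

Fix $y$ for which the total score is at least $2k$. Since
$\sum_{q\ge0}2^{-q}=2$, some offset $q$ is shared by at least $k$ hits. For
each of them,
\[
  \xi[q]=\xi[\ell]\,p,\qquad \xi[\ell]\in\lo{T},
\]
where $p$ belongs to the reply to the demand made at that hit. These $k$
replies are different. Moreover $\xi[q]=\lo{w}z$ with
$\abs{z}\le\abs{w}=L\le n$. Thus Alice wins this play, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{main}
For every prefix-free machine $C$ there is $c>0$ such that, for all
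sufficiently large $n$,
\[
  A_C(n)\,4^{\rho_C(n)}\ge\frac{c\log n}{(\log\log n)^8}.
\]
\end{theorem}

\begin{IEEEproof}
Given $e\ge2$ and $f\ge1$, we find a winning strategy for Alice in
$\mathcal G(e,f)$ by exhaustive search, and run it against $C$ as follows.
On a demand $(\ell,m)$, we enumerate the first $m$ strings of length $\ell$
into a set $W_{e,f}$. We then wait until each of them has a $C$-codeword of
length at most $\ell$. If this happens, the first such codeword found for each
string goes into Bob's reply. This reply is legal, because $\Dom C$ is
prefix-free and different symbols have different codewords.

The sets $W_{e,f}$ are uniformly recursively enumerable, and
$\sum_{s\in W_{e,f}}2^{e-\abs{s}}\le12$. Since $\sum_{e,f}(e+f)^{-3}$
converges, Theorem~\ref{standard}~(i) applies to the function
\[
  s\mapsto\sum_{(e,f)\colon s\in W_{e,f}}\frac{2^{e-\abs{s}}}{(e+f)^3}.
\]
So there is $c_0\in\N$ such that, for all $e,f$ and $s\in W_{e,f}$,
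\[
  H(s)\le\abs{s}-e+3\log(e+f)+c_0 .
\]

If some wait lasts forever, then $H_C(s)>\abs{s}$ for some $s\in W_{e,f}$.
Otherwise Alice stops and wins. In that case the $2^f$ last factors are
codewords for symbols of different lengths, and hence for different symbols.
Thus, for every $n\ge n(e,f)$, at least one of the following holds:
\begin{align}
  \rho_C(n)&>e-3\log(e+f)-c_0,\label{alt1}\\
  A_C(n)&\ge2^f.\label{alt2}
\end{align}

Now let $n$ be large, and write $A=A_C(n)$, $\rho=\rho_C(n)$, and
$t=\log\log n$. We may assume that $A4^\rho\le\log n$. Put
\[
  f=\lfloor\log A\rfloor+1,\qquad e=\rho+\lceil3\log(2t)\rceil+c_0 .
\]
Since $f+\rho\le t+1$, we have $e+f\le2t$ for large $n$. Hence both
\eqref{alt1} and \eqref{alt2} fail, and so $n<n(e,f)$. By \eqref{size},
\[
  \log n=O(t^2\,4^e\,2^f)=O(t^8\,4^\rho A),
\]
which proves the theorem.
\end{IEEEproof}

An optimal machine has bounded redundancy, so we obtain the following.

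\begin{corollary}\label{optimal}
For every optimal prefix-free machine $V$ there is $c>0$ such that, for all
sufficiently large $n$, some left-infinite sequence has at least
$c\log n/(\log\log n)^8$ factorizations into codewords of $V$ of length at
most $n$, with pairwise different last symbols.\hfill\IEEEQED
\end{corollary}

At the other extreme, Theorem~\ref{main} gives the price of backward decoding
into lists of a fixed size, and in particular of unique backward decoding
with unlimited delay.

\begin{corollary}\label{unique}
If $C$ is a prefix-free machine and $A_C$ is bounded, then
\[
  \rho_C(n)\ge\tfrac12\log\log n-4\log\log\log n-O(1).
\]
\end{corollary}

\section{The Tightness of the Trade-off}\label{upper}

Theorem~\ref{tight} below constructs machines which match
Theorem~\ref{main}. It needs two lemmas on the allocation of codewords.

A \textit{request} is a positive integer $k$. Its \textit{weight} is
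$2^{-k}$, and its \textit{scale} is $\lfloor\log k\rfloor$. To \textit{serve}
a sequence of requests is to answer each request $k$, before seeing the next
one, by a new string of length $k$, so that the answers form a fix-free set.
The procedures in both lemmas are effective, uniformly in their parameters.

The first lemma treats requests of nearly equal lengths. It applies the
greedy counting argument of~\cite{ABK96} to sets of strings in place of
single strings. Fix $b\ge1$. The \textit{core} of a string of length at least
$3b$ is formed by its bits in positions $2b+1,\dotsc,3b$ from the left.
The \textit{page} $P(k,y)$ is the set of the $2^{k-b}$ strings of length $k$
with core $y$.

\begin{lemma}\label{window}
Let $L\ge3b$ and $I=[L,L+2b]$. Let $Y\subset\{0,1\}^b$ satisfy
$\#Y\ge8(2b+1)$. Let $G$ be a finite set containing at least $3/4$ of every
page $P(k,y)$ with $k\in I$ and $y\in Y$. Then requests in $I$ of total weight
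at most $2^{-b-5}\#Y$ can be served by members of $G$ with cores in $Y$.
\end{lemma}

\begin{IEEEproof}
Say that $P(k,y)$ \textit{blocks} a string $w$ with $\abs{w}\in I$ if $w=xyz$
for some $x,z$ with $\abs{z}=k-3b$. This depends only on the last $L$ bits of
$w$, because $k-2b\le L$. A page blocks all its own members, and it blocks a
fraction $2^{-b}$ of the strings of each length in $I$.

We open pages one by one and give each a \textit{stock} of strings. A request
$k$ is answered by an unused string of length $k$ from a stock. If there is
none, we first open a page $P(k,y)$ such that $y\in Y$ is not the core of an
earlier page and at most half of $P(k,y)$ is blocked by earlier pages. Its
stock consists of its members which lie in $G$ and are not blocked by earlier
pages. This is at least a quarter of the page.

We check that such a page exists. An exhausted stock has answered requests of
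total weight at least $2^{-b-2}$, so at most $\#Y/8$ stocks are exhausted.
At most one stock of each length is not exhausted, which accounts for at most
$2b+1\le\#Y/8$ more. So the number $t$ of earlier pages is at most $\#Y/4$.
They block at most $t2^{k-b}$ strings of length $k$, and hence at most $2t$
pages of length $k$ are more than half blocked. As $3t<\#Y$, a suitable $y$
exists.

Two answers from the same page are different and have equal lengths. Two
answers from different pages have different cores, so neither is a prefix of
the other. If one were a suffix of the other, they would share their last $L$
bits. The earlier page would then block both, contrary to the definition of
the later stock.
\end{IEEEproof}

The second lemma combines $4^h$ scales at a cost of $h+O(1)$ bits. Each scale
has a small reserve of strings, recognized by a marker which may occur
anywhere in the core. Separating codewords by a forbidden pattern is a
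classical device in synchronization~\cite{G60}. Only a scale which exhausts
its reserve is given labels.

\begin{lemma}\label{scales}
Let $h\in\N$, and let $S$ be a set of at most $4^h$ integers, each at least
$\max\{h,10\}$. Then requests with scales in $S$ and of total weight at most
$2^{-h-25}$ can be served.
\end{lemma}

\begin{IEEEproof}
We twice use the following immediate fact. If $u$ ranges over labels of one
fixed length, and each $Z_u$ is fix-free, then the strings $uzu$ with
$z\in Z_u$ are all different and form a fix-free set.

Put $b_j=2^{j-3}$. The \textit{class} of a request $k$ of scale $j$ is the pair
$(a,j\bmod3)$, where $a=\lfloor k/b_j\rfloor\in[8,15]$. There are $24$
classes. Since $10+2h\le b_j$, both $k-10$ and $k-10-2h$ lie in
\[
  I_{a,j}=[(a-1)b_j,(a+1)b_j]\subset[7b_j,2^{j+1}].
\]
We shall apply Lemma~\ref{window} with $b=b_j$ and $I=I_{a,j}$.

Let $\theta=2^{-24}4^{-h}$. Divide the requests of each class and scale, in
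order of arrival, into \textit{batches}. A new batch is started whenever the
weight of the current one would exceed $\theta$. A request of scale $j$ has
weight at most $2^{-2^j}\le\theta/2$, so each completed batch has weight more
than $\theta/2$. Call a batch \textit{later} if it is not the first of its
class and scale. Altogether there are fewer than
$2^{-h-25}/(\theta/2)=2^h$ later batches.

We construct $25$ fix-free sets, one for all later batches and one for the
first batches of each class. In these sets a request $k$ receives a string of
length $k-10$. Putting labels of length $5$ at both ends then completes the
proof.

\textit{Later batches.}
Give each later batch its own label $u\in\{0,1\}^h$. Within the batch, replace
each request $k$ by $k-10-2h$. The resulting weight is at most
$2^{10+2h}\theta=2^{-14}$. So Lemma~\ref{window} applies, with
$Y=\{0,1\}^{b_j}$ and with $G$ the set of all strings with length in
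$I_{a,j}$. Replace each answer $z$ by $uzu$.

\textit{First batches.}
For $j\in S$, let $t_j=j+2h+4$, and define the \textit{marker}
$m_j=0^{t_j-1}1$. Let $Y_j$ be the set of strings of length $b_j$ in which
$m_j$ occurs. Since $t_j\le b_j/2$, the expected number
$x=(b_j-t_j+1)2^{-t_j}$ of occurrences in a random string of length $b_j$
satisfies $2^{-8}4^{-h}\le x\le1$. Two occurrences cannot overlap, and
occurrences at disjoint places are independent. By inclusion and exclusion,
\[
  2^{-b_j}\#Y_j\ge x-x^2/2\ge2^{-9}4^{-h}.
\]
In particular $\#Y_j\ge8(2b_j+1)$, because $j\ge\max\{h,10\}$.

Fix a class, with first component $a$. Let $G_j$ consist of the strings with
length in $I_{a,j}$ such that, for every $i\in S$ with $i\le j-3$, the marker
$m_i$ occurs neither in the first $2^{i+1}$ bits nor in the last $2^{i+1}$
bits. These bits lie outside the core, since $2^{i+1}\le2b_j$ and the length
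is at least $7b_j$. So the fraction of any page which lies outside $G_j$ is
at most
\[
  \sum_{i\in S}2\cdot2^{i+1}\,2^{-t_i}\le\frac14 .
\]
In the first batch of scale $j$, replace each request $k$ by $k-10$. The
resulting weight is at most $2^{10}\theta\le2^{-b_j-5}\#Y_j$, so
Lemma~\ref{window} applies with $Y_j$ and $G_j$.

It remains to compare answers $w$ and $w'$ from first batches of the same
class and of scales $i<j$. Then $i\le j-3$. The string $w$ contains $m_i$, and
$\abs{w}\le2^{i+1}<\abs{w'}$. Since $w'\in G_j$, the string $w$ is neither a
prefix nor a suffix of $w'$.
\end{IEEEproof}

\begin{theorem}\label{tight}\
\begin{enumerate}
\item For every rational $\gamma$ with $0\le\gamma\le1/2$ there is a
prefix-free machine $C$ such that
\begin{align*}
  \rho_C(n)&\le\gamma\log\log n+O(1),\\
  B_C(n)&=O\bigl((\log n)^{1-2\gamma}(\log\log n)^3\bigr).
\end{align*}
\item There is a prefix-free machine $C$ such that $B_C(n)=1$ for all $n$, and
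$\rho_C(n)\le\frac12\log\log n+O(\log\log\log n)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) Putting a fixed string of zeros in front of all programs changes $H$ only
by a constant. So we may assume that all programs of $U$ are as long as the
estimates below require. The \textit{epoch} of $p\in\Dom U$ is
$i=\lfloor\log\log\abs{p}\rfloor$. The lengths in epoch $i$ have $2^i$
different scales. Put
\[
  h_i=\lceil\gamma i\rceil,\qquad
  d_i=\lceil(1-2\gamma)i\rceil+\lceil2\log i\rceil .
\]
Partition these scales into at most $2^{(1-2\gamma)i}$ \textit{groups}, each
consisting of at most $4^{h_i}$ consecutive scales.

Enumerate $\Dom U$, giving $p$ the weight $2^{-\abs{p}}$. The total weight is
at most $1$. Divide the programs of each group into \textit{bins}, starting a
new bin whenever the weight of the current one would exceed $2^{-d_i}$. Since
$\abs{p}>d_i$, a completed bin has weight more than $2^{-d_i-1}$. Hence epoch
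$i$ has at most
\begin{equation}\label{bins}
  2^{(1-2\gamma)i}+2^{d_i+1}=O\bigl(i^2\,2^{(1-2\gamma)i}\bigr)
\end{equation}
bins. Consider the sum of $2^{-d_i}$ over all bins of all epochs. The first
bins of the groups contribute at most $\sum_ii^{-2}<2$. Every other bin
follows a completed one, so these contribute at most $2$. By
Theorem~\ref{standard}~(ii), we can give each bin of epoch $i$, when it is
started, its own \textit{header} of length $d_i+2$, so that the headers form
a prefix-free set.

Within a bin, let the program $p$ make the request
\[
  k_p=\abs{p}-d_i+h_i+26 .
\]
These requests have total weight at most $2^{-h_i-26}$. Since
$\abs{p}\ge2^{2^i}$ and $d_i,h_i=O(i)$, the scale of $k_p$ differs from that
of $\abs{p}$ by at most $1$. So the scales of the requests lie in a set, known
in advance, of at most $4^{h_i}+2\le4^{h_i+1}$ integers, each at least
$\max\{h_i+1,10\}$. Serve the requests by Lemma~\ref{scales} with $h=h_i+1$,
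separately for each bin. If $p$ receives the answer $z$ and its bin has the
header $u$, put $C(uz)=U(p)$.

This defines a prefix-free machine, and $\abs{uz}=\abs{p}+h_i+28$. If
$\abs{s}\le n$, a shortest program for $s$ has epoch at most
$\log\log n+O(1)$. This gives the bound on $\rho_C$.

The codewords from one bin form a suffix-free set, so at most one of them is
a suffix of a given string. Codewords of length at most $n$ come from epochs
$i\le\log\log n$. Summing \eqref{bins} over these epochs gives the bound on
$B_C$.

(ii) Take the machine above for $\gamma=1/2$. By \eqref{bins}, epoch $i$ has
$O(i^2)$ bins. Fix a recursive suffix-free encoding of the pairs $(i,m)$ of
positive integers by strings of length $O(\log(i+m))$. Append the encoding of
$(i,m)$ to every codeword from the $m$th bin of epoch $i$. The domain stays
prefix-free and becomes suffix-free, and the codewords from epoch $i$ grow by
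$O(\log i)$ bits.
\end{IEEEproof}

For $\gamma=0$, the machine of Theorem~\ref{tight}~(i) is optimal. Thus the
exponent of $\log n$ in Corollary~\ref{optimal} cannot be increased. By
Theorem~\ref{tight}~(ii), neither can the coefficient $1/2$ in
Corollary~\ref{unique}. We have not determined the best power of $\log\log n$
in Theorem~\ref{main}. The leading exponents, however, are settled by
Theorems~\ref{main} and~\ref{tight}, as follows.

\begin{corollary}
Let $\gamma$ and $\kappa$ be nonnegative rationals. There is a prefix-free
machine $C$ with
\[
  \rho_C(n)\le(\gamma+o(1))\log\log n,\quad
  A_C(n)\le(\log n)^{\kappa+o(1)}
\]
if and only if $2\gamma+\kappa\ge1$. The same holds with $B_C$ in place of
$A_C$.
\end{corollary}

\begin{IEEEproof}
Recall that $A_C\le B_C$. Necessity follows from Theorem~\ref{main}. For
sufficiency, apply Theorem~\ref{tight}~(i) to $\min\{\gamma,1/2\}$.
\end{IEEEproof}

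\end{document}
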